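\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\Ones}{\mathbf{1}_n}
\newcommand{\Prec}{\mathsf{P}}
\newcommand{\Pa}{\mathsf{P}_{\mathrm{a}}}
\newcommand{\Pb}{\mathsf{P}_{\mathrm{b}}}
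\newcommand{\Pbp}{\mathsf{P}_{\mathrm{b}'}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{Deflated preconditioners for nonlocal image denoising:\\
A short proof of the eigenvalue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miniguano-Trujillo, Pearson, and Goddard solve the linear systems of nonlocal denoising by splitting off the constant eigenvector and applying a projected diagonal preconditioner to the remaining block. Their main spectral result localizes the eigenvalues of the preconditioned block. We give a short, self-contained proof of this result, with the same constants, for any positively shifted Laplacian of a connected weighted graph and any symmetric preconditioner that dominates the Jacobi preconditioner. In a suitable basis, the eigenvalues in question are diagonal entries of a positive definite matrix. One elementary inequality for diagonal entries, used twice, then replaces the perturbation and Hadamard product theorems of the original argument. We also compute the total displacement of the spectrum exactly, and show that the coefficient of the correction term in the lower bound cannot be reduced in general.
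\end{abstract}

% ------------------------------------------------------------------ %
\section{Introduction}

Nonlocal denoising reconstructs each pixel of an image from other pixels with similar surroundings, wherever these lie. In the variational model of Gilboa and Osher \cite{GO}, the reconstruction solves a linear system with matrix $A=\lambda\Id_n+\mu L$, where $L$ is a weighted graph Laplacian and $\lambda,\mu>0$. Learning the fidelity weight $\lambda$ from data requires many such solves \cite{DDM}. The matrix is typically dense, although products with it can be approximated by fast summation \cite{APSV}, and it is ill-conditioned for small $\lambda$ because the constant vector has eigenvalue $\lambda$.

Miniguano-Trujillo, Pearson, and Goddard \cite{MPG} isolate this eigenvalue by a change of basis, and project the inverse of a diagonal preconditioner $\Prec$ onto the remaining block. Their analysis culminates in \cite[Lemma 4.11]{MPG}, which we take as the main theorem of that paper. It states that the eigenvalues of the preconditioned block are positive, obey the same upper bounds as those of $\Prec^{-1}A$, and fall below the \emph{second} eigenvalue of $\Prec^{-1}A$ by at most $\lambda/(\lambda+\mu\min\etab)$, where $\etab$ lists the weighted degrees. Their proof is the only one known to us. It derives the lower bound from a rank-one perturbation and Weyl's inequality, and the upper bounds from a separate chain of results on graph Laplacians.

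The method is an instance of deflation, introduced for conjugate gradients by Nicolaides \cite{Nic} and Dost\'al \cite{Dos}; see also \cite{FV} and the recent account in \cite[\S5]{VMAV}. The inner product defined by $A$ is a standard tool in that subject, and it is known that deflation does not increase the largest eigenvalue. Kahl and Rittich \cite[Theorems 3.4 and 4.2]{KR} give a proof of this fact, and control the smallest nonzero eigenvalue through an approximation constant or an angle between subspaces.

Our argument borrows this inner product, together with Fiedler's idea of bounding a second eigenvalue by reading a matrix inequality along its diagonal \cite{Fie}. The resulting bound on a sum of two diagonal entries is a weak case of Schur's majorization theorem \cite{Sch}. These ingredients are classical, and what we need of them is proved below. Our observation is that, in the right basis, Fiedler's argument yields the lower bound of \cite{MPG} as well as the upper bound. The contributions of this note are the following:
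\begin{itemize}
\item We prove every assertion of \cite[Lemma 4.11]{MPG} from the spectral theorem for symmetric matrices alone (Theorem~\ref{th:main}). The graph is connected, as in \cite{MPG}, and $\Prec$ may be any symmetric matrix dominating the Jacobi preconditioner.
\item Under the same assumptions, we obtain an identity for the total displacement of the eigenvalues. We also show by example that the correction term above cannot be multiplied by a universal constant smaller than one.
\item We verify the explicit unitary change of basis of \cite{MPG}, and its linear cost, by a $2\times2$ identity in place of Gram determinants.
\end{itemize}

Section~\ref{sec:prelim} defines the matrices involved. Section~\ref{sec:proof} contains the whole proof of the main theorem and compares it with the original. Section~\ref{sec:further} presents the complementary results, on which that proof does not depend, and Section~\ref{sec:conc} concludes.

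\subsection{Notation and concepts}

Throughout, $n\ge2$ and $\llb m,n\rrb\coloneqq\{m,\dots,n\}$. We write $\Id_n$ for the identity, $\bfe_i$ for its columns, and $\Ones$ for the vector of ones. For symmetric matrices, $S\preccurlyeq T$ means that $T-S$ is positive semidefinite. The spectrum of a square matrix $C$ is $\Sigma(C)$. When it is real and nonnegative, $\rho(C)$ and $a(C)$ denote the largest and the second smallest eigenvalue, counted with multiplicity. Deleting the first row and column of $C$ gives the matrix $\pi_2(C)$. The conjugate transpose is marked by $\dagger$, and $\|\cdot\|$ is the Euclidean norm.

% ------------------------------------------------------------------ %
\section{Preliminaries on the nonlocal system}\label{sec:prelim}

\subsection{The system and its preconditioners}

Let $\Gamma=(\gamma_{i,j})$ be the weight matrix of a connected graph on $n$ vertices, so that $\Gamma$ is symmetric, with nonnegative entries and zero diagonal. For $\lambda,\mu>0$, set
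\[
 \etab\coloneqq\Gamma\Ones,\qquad
 L\coloneqq\diag(\etab)-\Gamma,\qquad
 A\coloneqq\lambda\Id_n+\mu L .
\]
A noisy image $\bff$ is denoised by solving $A\bfu=\lambda\bff$. Expanding the squares gives
\begin{equation}\label{eq:forms}
 \bfx^\top\big(\diag(\etab)\pm\Gamma\big)\bfx=\sum_{i<j}\gamma_{i,j}(x_i\pm x_j)^2\ge0 .
\end{equation}
Hence $0\preccurlyeq L\preccurlyeq2\diag(\etab)$. By connectivity, the kernel of $L$ is spanned by $\Ones$, so $a(L)>0$. The matrix $A$ is positive definite, and $A\Ones=\lambda\Ones$.

The Jacobi preconditioner is $\Pa\coloneqq\lambda\Id_n+\mu\diag(\etab)$. Two further preconditioners, $\Pb$ and $\Pbp$, are treated in \cite[\S4.3.1]{MPG}. Both have the form $(\Pa^2+N)^{1/2}$ with $N$ diagonal and nonnegative. For $\Pb$ one takes $N_{i,i}=\mu^2\sum_j\gamma_{i,j}^2$. For $\Pbp$, where $\Gamma$ is an average of subkernels, one omits the products of distinct subkernels from this sum. All three are therefore real symmetric matrices satisfying
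\begin{equation}\label{eq:dom}
 \Prec\succcurlyeq\Pa ,
\end{equation}
and we assume nothing else about $\Prec$.

\subsection{Change of basis}

Call a real $n\times n$ matrix $X$ \emph{admissible} if its first column is a nonzero multiple of $\Ones$ and its other columns form a basis of $\Ones^\perp$. The matrices $Q$ and $U$ of \cite[\S4.2]{MPG} are admissible. Their first columns are $\Ones$ and $\Ones/\sqrt n$, and for $i\in\llb2,n\rrb$ their $i$th columns are, respectively,
\[
 \bfe_1-\bfe_i
 \qquad\text{and}\qquad
 \frac{\bfe_1+\dots+\bfe_{i-1}-(i-1)\bfe_i}{\sqrt{i(i-1)}} .
\]
In the basis $X$, the system matrix and the preconditioner become $\mathsf A_X=X^{-1}AX$ and $\mathsf D_X=X^{-1}\Prec X$. The preconditioned block studied in \cite{MPG} is
\begin{equation}\label{eq:block}
 M_X\coloneqq\pi_2(\mathsf D_X^{-1}\mathsf A_X)=\pi_2(X^{-1}\Prec^{-1}AX).
\end{equation}

% ------------------------------------------------------------------ %
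\section{Eigenvalue bounds from diagonal entries}\label{sec:proof}

We begin with Fiedler's argument \cite{Fie}, written for a general semidefinite matrix.

\begin{lemma}\label{lem:diag}
Let $S=(s_{i,j})$ be a real symmetric positive semidefinite $n\times n$ matrix, and let $\bfw$ be a real unit eigenvector for its smallest eigenvalue. Then
\[
 a(S)\,(1-w_i^2)\le s_{i,i}\le\rho(S)\qquad\forall i\in\llb1,n\rrb .
\]
\end{lemma}
\begin{proof}
Evaluating on an orthonormal eigenbasis of $S$ that starts with $\bfw$ shows that
$a(S)(\Id_n-\bfw\bfw^\top)\preccurlyeq S\preccurlyeq\rho(S)\Id_n$. Now compare the $(i,i)$ entries.
\end{proof}

\subsection{The preconditioned system}

Applied to $L$, the lemma bounds the spectrum before deflation. The case $\Prec=\Pa$ of the next statement is \cite[Lemma 4.6]{MPG}.

\begin{lemma}\label{lem:upper}
If $\Prec$ is real symmetric and satisfies \eqref{eq:dom}, then every eigenvalue $\alpha$ of $\Prec^{-1}A$ is real, and
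\[
 \frac{\lambda}{\rho(\Prec)}\le\alpha\le c\coloneqq\min\Big\{2,\ \frac{n}{n-1}\,\frac{\rho(L)}{a(L)}\Big\}.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:diag} with $S=L$ and $\bfw=\Ones/\sqrt n$ gives $\eta_i\ge\frac{n-1}{n}a(L)$ for all $i$. Thus
\[
 L\preccurlyeq\rho(L)\Id_n\preccurlyeq\frac{n}{n-1}\,\frac{\rho(L)}{a(L)}\diag(\etab).
\]
Together with \eqref{eq:forms}, this shows that $L\preccurlyeq c\diag(\etab)$. Since $c\ge1$, we get $\lambda\Id_n\preccurlyeq A\preccurlyeq c\,\Pa\preccurlyeq c\,\Prec$. The claim follows because $\alpha=\bfx^\dagger A\bfx/\bfx^\dagger\Prec\bfx$ for a corresponding eigenvector $\bfx$.
\end{proof}

\subsection{The deflated block}

A second application of Lemma~\ref{lem:diag} gives the main theorem. For $\Prec\in\{\Pa,\Pb,\Pbp\}$ and $X\in\{Q,U\}$, it is \cite[Lemma 4.11]{MPG}.

\begin{theorem}\label{th:main}
Let $L$ be the Laplacian of a connected weighted graph with degrees $\etab$, and let $A=\lambda\Id_n+\mu L$ with $\lambda,\mu>0$. Let $\Prec\succcurlyeq\Pa$ be real symmetric and let $X$ be admissible. Then every eigenvalue $\theta$ of $M_X=\pi_2(\mathsf D_X^{-1}\mathsf A_X)$ is real and strictly positive, and
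\begin{equation}\label{eq:main}
 a(\Prec^{-1}A)-\frac{\lambda}{\lambda+\mu\min\etab}
 \ \le\ \theta\ \le\ \rho(\Prec^{-1}A)
 \ \le\ \min\Big\{2,\ \frac{n}{n-1}\,\frac{\rho(L)}{a(L)}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Any two admissible matrices differ by an invertible right factor
$\big[\begin{smallmatrix}t&0\\0&R\end{smallmatrix}\big]$, with $t$ a scalar, which replaces $M_X$ by $R^{-1}M_XR$. We may therefore choose $X$. Let its first column be $\Ones/\sqrt{n\lambda}$. For the other columns, use the spectral theorem to pick a basis of $\Ones^\perp$ that is orthonormal for the inner product $\bfx^\top A\bfy$ and diagonalizes the symmetric form $(A\bfx)^\top\Prec^{-1}(A\bfy)$. As $A\Ones=\lambda\Ones$, we have $X^\top AX=\Id_n$, and so
\begin{equation}\label{eq:S}
 S\coloneqq X^{-1}\Prec^{-1}AX=(AX)^\top\Prec^{-1}(AX).
\end{equation}
This matrix is symmetric positive definite and similar to $\Prec^{-1}A$, and its block $\pi_2(S)=M_X$ is diagonal. Hence $\theta=s_{j,j}>0$ for some $j\ge2$. Moreover, since $\Prec\succcurlyeq(\lambda+\mu\min\etab)\Id_n$,
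\begin{equation}\label{eq:corner}
 s_{1,1}=\frac{\lambda}{n}\,\Ones^\top\Prec^{-1}\Ones\le\frac{\lambda}{\lambda+\mu\min\etab}.
\end{equation}
Lemma~\ref{lem:diag} now gives $\theta\le\rho(S)$ and, $\bfw$ being a unit vector,
\[
 s_{1,1}+\theta\ \ge\ a(S)\,(2-w_1^2-w_j^2)\ \ge\ a(S).
\]
This proves the first two inequalities in \eqref{eq:main}. The third is Lemma~\ref{lem:upper}.
\end{proof}

\begin{remark}
The basis chosen in the proof is never computed. A solver still works with $Q$ or $U$, whose blocks have the same eigenvalues.
\end{remark}

\subsection{Comparison of proofs}

For the lower bound, \cite{MPG} embeds $M_X$ in a singular matrix of order $n$, shows this to be similar to $\Prec^{-1}(A-\frac\lambda n\Ones\Ones^\top)$, and identifies the smallest eigenvalue of $M_X$ with the second eigenvalue of that product. The product is then symmetrized with $\Prec^{-1/2}$, Weyl's inequality is applied, and the norm of the rank-one term is estimated by a comparison of $\Prec$ with $\Pa$. For the upper bounds, \cite{MPG} quotes a theorem on the spectrum of normalized Laplacians, and proves $a(L)\le\frac n{n-1}\min\etab$ by means of the explicit inverse of $Q$, a ``leverage'' operator that relocates one eigenvalue, and a theorem on Hadamard products.

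That bound on $a(L)$ is Fiedler's, so the second half of the original proof could be shortened by citing \cite{Fie}. The perturbation argument would still remain. The proof above removes it too: by \eqref{eq:S}, the eigenvalue $\theta$ and the error $s_{1,1}$ are two diagonal entries of one matrix, and the inequality that gives Fiedler's bound also bounds their sum. There is no auxiliary singular matrix, matrix square root, or perturbation estimate, and neither interlacing nor the min--max principle is used.

% ------------------------------------------------------------------ %
\section{Further properties of the change of basis}\label{sec:further}

\subsection{Displacement of the spectrum}

The matrix \eqref{eq:S} also locates each individual eigenvalue of $M_X$. Here, and only here, we use Cauchy's interlacing theorem \cite[\S4.3]{HJ}: if a real symmetric matrix $S$ has eigenvalues $\alpha_1\le\dots\le\alpha_n$ and $\pi_2(S)$ has eigenvalues $\theta_1\le\dots\le\theta_{n-1}$, then $\alpha_k\le\theta_k\le\alpha_{k+1}$ for all $k\in\llb1,n-1\rrb$. Combining it with the trace is a standard device; finer bounds for compressions to a hyperplane can be found in \cite[\S3]{SY}.

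\begin{proposition}\label{prop:trace}
Under the assumptions of Theorem~\ref{th:main}, let $\alpha_1\le\dots\le\alpha_n$ and $\theta_1\le\dots\le\theta_{n-1}$ be the eigenvalues of $\Prec^{-1}A$ and $M_X$. Then $\alpha_k\le\theta_k\le\alpha_{k+1}$ for all $k\in\llb1,n-1\rrb$, and
\begin{equation}\label{eq:trace}
 \sum_{k=1}^{n-1}|\alpha_{k+1}-\theta_k|
 =\frac\lambda n\,\Ones^\top\Prec^{-1}\Ones-\alpha_1
 \le\lambda\Big(\frac1n\,\Ones^\top\Prec^{-1}\Ones-\frac1{\rho(\Prec)}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Interlacing for the matrix $S$ in \eqref{eq:S} gives the first claim, and lets us drop the absolute values. Its trace gives $\sum_k\alpha_k=s_{1,1}+\sum_k\theta_k$, which by \eqref{eq:corner} is the equality in \eqref{eq:trace}. The inequality follows from Lemma~\ref{lem:upper}.
\end{proof}

\begin{remark}
The correction term in \eqref{eq:main} thus bounds the sum of all $n-1$ displacements. For $\Prec=\diag(p_1,\dots,p_n)$, the right side of \eqref{eq:trace} is the mean of the numbers $\lambda/p_i$ minus their minimum. For $\Prec=\Pa$, the correction term in \eqref{eq:main} is instead their maximum. This is consistent with the experiment in \cite[\S4.3.3]{MPG}, where the two spectra agree far more closely than \eqref{eq:main} requires.
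\end{remark}

Over all connected graphs, however, the coefficient of the correction term is optimal.

\begin{example}
Take $n\ge3$, $\mu=1$, and $\Prec=\Pa$. Let $\gamma_{1,2}=\gamma_{2,1}=1$, and give every other pair of vertices the weight $\tau\in[0,1]$. The matrices $\Pa^{-1}A$ and $M_Q$, and hence their eigenvalues, depend continuously on $\tau$. At $\tau=0$, the correction term equals $1$, and $\Pa^{-1}A$ has the simple eigenvalues $\beta\coloneqq\lambda/(1+\lambda)$ and $2-\beta$, all others being $1$. Thus $a(\Pa^{-1}A)=1$. The vector $\bfy=(n-2,n-2,-2,\dots,-2)^\top$ lies in $\Ones^\perp$ and satisfies
\[
 \Pa^{-1}A\bfy=\big((n-2)\beta,(n-2)\beta,-2,\dots,-2\big)^\top=\theta\bfy+2(\theta-1)\Ones,
 \qquad\theta\coloneqq\frac{2+(n-2)\beta}{n}.
\]
By \eqref{eq:block}, $\theta$ is an eigenvalue of $M_Q$, and
\[
 a(\Pa^{-1}A)-\theta=\frac{n-2}{n(1+\lambda)} .
\]
Given $\kappa<1$, choose $n$ and $\lambda$ so that this number exceeds $\kappa$. For all sufficiently small $\tau>0$, the graph is connected and the lower bound in \eqref{eq:main} fails if its correction term is multiplied by $\kappa$.
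\end{example}

\subsection{Unitary representation}

In \cite[\S4.1.2]{MPG}, the matrix $U$ is constructed for a general vector $\bfv\in\C^n$ with real nonzero first entry. The vectors $\bfv$ and $\bfq_i\coloneqq\overline v_i\bfe_1-v_1\bfe_i$, $i\in\llb2,n\rrb$, are orthonormalized there by evaluating Gram determinants. If we put
\[
 r_i\coloneqq\Big(\sum_{j\le i}|v_j|^2\Big)^{1/2}
 \qquad\text{and}\qquad
 \bfz_i\coloneqq\frac1{r_i}\sum_{j\le i}v_j\bfe_j ,
\]
then the resulting columns read
\begin{equation}\label{eq:U}
 \bfu_1=\bfz_n=\frac{\bfv}{\|\bfv\|},\qquad
 \bfu_i=\frac{\overline v_i\,\bfz_{i-1}-r_{i-1}\bfe_i}{r_i}\qquad\forall i\in\llb2,n\rrb .
\end{equation}
For real $\bfv$, this is the transpose of a generalized Helmert matrix \cite{Lan}. Factorizations of such matrices into plane transformations are classical \cite{Lan,GGMS}, and they make the determinants unnecessary.

\begin{proposition}
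Let $\bfv\in\C^n$ have a real nonzero first entry. The matrix $U$ with columns \eqref{eq:U} is unitary, and both $U$ and $U^\dagger$ can be applied in $\mathcal O(n)$ operations, counting square roots. Furthermore, $\spn\{\bfu_2,\dots,\bfu_i\}=\spn\{\bfq_2,\dots,\bfq_i\}$ for all $i\in\llb2,n\rrb$.
\end{proposition}
\begin{proof}
For $i\in\llb2,n\rrb$, the definitions give
\[
 \begin{bmatrix}\bfz_i&\bfu_i\end{bmatrix}
 =\begin{bmatrix}\bfz_{i-1}&\bfe_i\end{bmatrix}G_i,
 \qquad
 G_i\coloneqq\frac1{r_i}\begin{bmatrix}r_{i-1}&\overline v_i\\ v_i&-r_{i-1}\end{bmatrix},
\]
and $G_i$ is unitary because $r_i^2=r_{i-1}^2+|v_i|^2$. Let $\widehat G_i$ act as $G_i$ on coordinates $1$ and $i$, and as the identity on the others. Since $\bfz_1=\sign(v_1)\bfe_1$, we obtain
\[
 U=\diag\big(\sign(v_1),1,\dots,1\big)\,\widehat G_2\cdots\widehat G_n .
\]
Hence $U$ is unitary. The cost is linear because each factor changes at most two coordinates, and the numbers $r_i^2$ form one cumulative sum. Finally, $\bfu_2,\dots,\bfu_i$ and $\bfq_2,\dots,\bfq_i$ are both independent families in $\bfv^\perp\cap\spn\{\bfe_1,\dots,\bfe_i\}$, which has dimension $i-1$.
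\end{proof}

Thus $U$ is the Gram--Schmidt orthonormalization of $\bfv,\bfq_2,\dots,\bfq_n$, up to column factors of modulus one. If $\bfv$ is an eigenvector of a Hermitian matrix $H$, then $H$ leaves $\bfv^\perp$ invariant, so $U^\dagger HU$ splits into diagonal blocks of orders $1$ and $n-1$.

% ------------------------------------------------------------------ %
\section{Conclusions}\label{sec:conc}

The spectrum of the preconditioned block of \cite{MPG} is the same in every admissible basis. In one such basis it lies on the diagonal of a positive definite matrix similar to $\Prec^{-1}A$, and the one remaining diagonal entry accounts for the correction term. For connected graphs and symmetric $\Prec\succcurlyeq\Pa$, the eigenvalue bounds then follow from two applications of Fiedler's argument. Since $\Prec$ need not be diagonal, the same bounds are available for other preconditioners that dominate $\Pa$.

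% ------------------------------------------------------------------ %
\end{document}
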